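\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\CA}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\CD}{\mathcal D}
\newcommand{\CE}{\mathcal E}
\newcommand{\CF}{\mathcal F}
\newcommand{\CH}{\mathcal H}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\defn}[1]{\textbf{#1}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\err}{err}

\title{Deterministic Proper Learnability and the\\ Limits of Combinatorial Dimensions}
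\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asilis, Devic, Dughmi, Sharan and Teng showed that proper multiclass learnability can be independent of ZFC. Their examples need uncountable domains, which leaves room for a combinatorial dimension that works on all finite and countable problems. We show that for deterministic learners there is no such dimension, unless the polynomial hierarchy collapses.

Our main theorem concerns finite classes of DS dimension at most one, given explicitly by their tables. For every constant $M$, it is NP-hard under randomized reductions to distinguish two cases. In the first, some empirical risk minimizer (ERM) has expected error at most $1/(m+1)$ from $m$ examples, for every $m\le M$. In the second, every deterministic proper learner with $M$ examples can be forced to have error at least $1-1/M$. This excludes every dimension whose shattering condition has polynomial-size certificates, including scale-sensitive and non-monotone dimensions, however loosely they bound the sample complexity. The same holds for learnability by the best ERM, although learnability by the worst ERM is characterized by the graph dimension. The theorem also implies that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no deterministic proper rule running in time polynomial in the table of the class learns whenever deterministic proper learning is possible. The proof hides a tournament inside a label cover instance and analyzes arbitrary learners through a hat-guessing game on random tables.
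\end{abstract}

\section{Introduction}

This paper takes up two questions that survive the known impossibility results for proper learning.

\begin{quote}
\begin{center}
\emph{When no uncountable sets are involved, does some dimension characterize proper learnability? Does some general rule learn all properly learnable classes?}
\end{center}
\end{quote}

A learner is \emph{proper} if it always outputs a member of the hypothesis class. Without this restriction, both questions have good answers. A multiclass problem is learnable exactly when its Daniely--Shalev-Shwartz (DS) dimension is finite, and the one-inclusion algorithm then learns it \citep{DS14,brukhim2022}. The most demanding form of proper learning is also understood: \emph{every} empirical risk minimizer (ERM) succeeds exactly when the graph dimension is finite \citep{daniely2015}. Proper learnability lies strictly between these two conditions. So does learnability by \emph{some} ERM.

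\citet{asilis2025} asked when, and by what learners, proper learning is possible. They showed that proper learnability can be independent of ZFC and is not determined by the finite projections of a class. Both results come from the EMX problem of \citet{bendavid2019}, and both disappear on countable domains, where that problem is learnable. They also showed that proper learnability is not monotone in the class. But useful parameters need not be monotone, as the dual Helly number shows \citep{bousquet2020}. One could therefore still hope that the difficulty is an artifact of set theory.

We show that for deterministic learners the difficulty is already present in finite classes. Fix a constant $M$, and suppose that a finite class is presented by its full table of values. Our main result, Theorem~\ref{thm:main}, states that it is NP-hard under randomized reductions to tell apart the following cases.
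\begin{itemize}
\item Some ERM has expected error at most $1/(\min\{m,M\}+1)$ from $m$ examples, for every $m$.
\item Every deterministic proper learner with $M$ examples has error at least $1-1/M$ on some realizable distribution.
\end{itemize}
For instance, it is hard to tell whether nine examples suffice for expected error $1/10$, or a million examples do not suffice for error $9/10$. The classes have DS dimension at most one, so they are all easy to learn improperly.

This has two consequences. First, the familiar dimensions share a feature: the statement that the dimension is at least $d$ has a short certificate, such as a shattered set together with the hypotheses that shatter it. Unless the polynomial hierarchy collapses, no parameter with this feature characterizes deterministic proper learnability, or learnability by some ERM (Corollary~\ref{cor:dimension}). Second, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, deterministic proper learning has no analogue of the one-inclusion algorithm. No rule running in time polynomial in the table of the class succeeds whenever success is possible (Corollary~\ref{cor:rule}).

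The restriction to deterministic learners matters. The theorem also covers learners that toss a bounded number of coins, but it does not extend to unlimited randomization, where the finite problem reduces to linear programming (Remark~\ref{rem:random}).

The proof starts from a simple way to learn properly. Suppose each point $z$ comes with a set $T_z$, and that for any two points, one lies in the set of the other. In other words, the sets form a tournament. Then the union of the sets of $m$ sample points misses a fresh point with probability at most $1/(m+1)$. We give each point many candidate sets, arranged so that a satisfying assignment of a label cover instance selects a tournament. The main work is the converse. A learner need not resemble the one just described, and it can use its sample as a source of pseudorandomness. We model an arbitrary learner as a team in a hat-guessing game, and show that the team cannot avoid losing unless two players consult the same random bit of the construction. Such coincidences can be decoded into a good assignment.

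\subsection{Related Work}

\paragraph{Proper learnability.} \citet{daniely2015} showed that different ERMs for one class can have very different sample complexities, and \citet{DS14} gave learnable classes with no proper learner. We use their device of private labels that reveal the target, as did \citet{asilis2025}. More recently, \citet{asilis2026} showed that a properly learnable class need not be learnable by any ERM or by structural risk minimization. They and \citet{hou2026} also showed that local regularization is not a general learner. These results unconditionally exclude particular templates. Corollary~\ref{cor:rule} is conditional, but applies to all tractable deterministic proper rules at once. In the different model of positive-only learning, deterministic proper learnability differs from its randomized counterpart and can be independent of ZFC \citep{bendavid2026a,bendavid2026b}.

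\paragraph{Obstructions to dimensions.} The closest precedents are \citet{bendavid2019} and \citet{asilis2025}, whose obstructions are set-theoretic. Dimensions satisfying various structural axioms have been excluded for distribution learning \citep{lechner2024}, bandit learning \citep{brukhim2025}, and learning with multiple correct answers \citep{hanneke2026}. We assume only that a dimension has efficiently checkable certificates.

\paragraph{Computational hardness.} \citet{pitt1988} showed that running a proper learner can be hard for succinctly described classes. Our classes are explicit, so finding a consistent hypothesis is trivial. What is hard is deciding whether a good learner exists. The VC dimension of an explicit class is hard to compute and to approximate \citep{papadimitriou1996,manurangsi2017}, but it can be compared with any fixed threshold in polynomial time. Our hardness holds at fixed thresholds. It has the flavor of promise satisfiability, where one distinguishes satisfying many literals of every clause from satisfying even one \citep{austrin2017,brandts2021}. The only hardness theorem we use is that of \citet{dinur2014}. The sources of the ideas in Section~\ref{sec:hats} are credited there.

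\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. For a tuple $r=(r_1,\dots,r_n)$ and $A\subseteq[n]$, the restriction of $r$ to $A$ is $r_A$, and $r_{-j}$ is $r$ with coordinate $j$ removed. Relative entropy is measured in nats.

\subsection{Learning Theory}

A \defn{hypothesis class} is a set $\CH\subseteq\CY^\CX$. Throughout, $\CX$ and $\CY$ are finite, and an algorithm receives $\CH$ as its $|\CH|\times|\CX|$ \defn{table} of labels. A distribution $\CD$ on $\CX\times\CY$ is \defn{realizable} if some $h\in\CH$ has error $L_\CD(h)=\P_{(x,y)\sim\CD}(h(x)\ne y)$ equal to zero.

A \defn{learner} maps training samples to predictors. \emph{Learners are deterministic unless stated otherwise.} A learner \defn{with $b$ coins} is a function of the sample and of $b$ fair random bits. A learner is \defn{proper} if its outputs lie in $\CH$. A proper learner is an \defn{ERM} if it fits every realizable sample. We write
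\[
\err_A(m)=\sup_{\CD\text{ realizable}}\ \E_{S\sim\CD^m}L_\CD(A(S)).
\]
Every ERM satisfies $\err_A(m)\le(1+\ln|\CH|)/m$, by integrating the standard bound $\P(L_\CD(A(S))>\epsilon)\le|\CH|e^{-\epsilon m}$.

A single finite class is always learnable, so the qualitative question concerns sequences.

\begin{definition}
A sequence $\CH_1,\CH_2,\dots$ of finite classes is \defn{learned uniformly} by learners $A_1,A_2,\dots$ if $\sup_k\err_{A_k}(m)\to0$ as $m\to\infty$. The sequence is \defn{properly learnable} if the $A_k$ can be taken proper, and \defn{ERM learnable} if they can be taken to be ERMs.
\end{definition}

By Markov's inequality, this says that the classes are PAC learnable with a common sample complexity bound.

\begin{definition}\label{def:dimension}
A \defn{dimension} assigns a nonnegative integer $\dim_s(\CH)$ to each finite class $\CH$ and each scale $s\in\N$. It is \defn{certifiable} if, for each fixed $s$ and $d$, the set of tables with $\dim_s(\CH)\ge d$ is in $\mathrm{NP}$. It \defn{characterizes} a notion of learnability if a sequence $(\CH_k)$ is learnable in that sense exactly when $\sup_k\dim_s(\CH_k)<\infty$ for every $s$.
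\end{definition}

The exponent in the verifier's running time may depend arbitrarily on $s$ and $d$. No monotonicity is required, and no particular quantitative relation to sample complexity. The VC, Natarajan, graph, DS and Littlestone dimensions are certifiable and ignore $s$. The same is true of the dual Helly number. The DS dimension characterizes improper learnability in the sense above.

Recall that the \defn{DS dimension} is the largest $d$ such that the projection of $\CH$ to some $d$ points contains a pseudo-cube. A pseudo-cube is a finite nonempty set of patterns in which each pattern has, for each coordinate, a neighbor differing in exactly that coordinate. Our classes have the following form. Given a family $\CF$ of subsets of $\CX$, let $\CY=\CF\cup\{\star\}$ and
\[
\CH(\CF)=\{h_F:F\in\CF\},\qquad h_F(z)=\begin{cases}\star& z\in F,\\ F& z\notin F.\end{cases}
\]
Any label other than $\star$ identifies the hypothesis. A pseudo-cube of dimension at least two could therefore contain only the all-$\star$ pattern, which is impossible. So $\CH(\CF)$ has DS dimension at most one.

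\subsection{Label Cover}

A \defn{label cover} instance consists of a bipartite multigraph with sides $V_1,V_2$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. An assignment $\lambda:V_1\cup V_2\to\Sigma$ satisfies the edge $e=(v,v')$ if $\pi_e(\lambda(v))=\lambda(v')$. The \defn{value} is the largest fraction of edges satisfied by an assignment.

\begin{theorem}[\citealp{dinur2014}]\label{thm:DS}
For every constant $c>0$, given a label cover instance of size $N$ with alphabet size at most $N$, it is NP-hard to decide whether its value is $1$ or at most $(\log N)^{-c}$.
\end{theorem}

We use a symmetric description. Add isolated vertices and unused symbols so that $|V_1|=|V_2|=|\Sigma|=N$, and put $\Gamma=\Sigma\cup\{\bot\}$. For $(v,v')\in V_1\times V_2$, define $\pi_{v,v'},\pi_{v',v}:\Sigma\to\Gamma$ as follows. If $v$ and $v'$ are not adjacent, both maps are constantly $\bot$. If they are adjacent, $\pi_{v',v}$ is the identity, and $\pi_{v,v'}(a)$ is the common value of $\pi_e(a)$ over the edges $e$ joining them, or $\bot$ if there is no common value. The pair \defn{agrees} under $\lambda$ if
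\[
\pi_{v,v'}(\lambda(v))=\pi_{v',v}(\lambda(v')).
\]
Let $\mu$ be the law of the endpoints of a random edge. If the value is $1$, then some assignment makes all pairs agree. If the value is at most $\delta$, then under every assignment a pair drawn from $\mu$ agrees with probability at most $\delta$.

\section{Lower Bounds Through Hat Games}\label{sec:hats}

To defeat a learner, we will find $n$ points such that it errs on each one whenever it is trained on the others. This is a hat-guessing problem. In the \defn{hat game} with parameters $(n,t,K)$, player $j\in[n]$ wears a hat $\omega_j\in\{0,1\}^K$. She sees all other hats and names $t$ positions in her own, with repetitions allowed. The team \defn{loses} if every named position of every hat holds a $1$.

We first show that the team cannot make losing very unlikely, however large $K$ is. The argument uses bounded-size \emph{blockers}, an idea from the work of \citet{alon2023} on Levine's hat problem.

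\begin{lemma}\label{lem:hats}
For all $n,t\ge1$ there is $p=p(n,t)>0$ such that, for every $K$, every strategy loses with probability at least $p$ when the hats are independent and uniform.
\end{lemma}
\begin{proof}
Define recursively $t_j=t\,b_1\cdots b_{j-1}$ and $b_j=2^{t_j+1}-1$. For $j\in[n]$ and $k\in[K]$, draw independent uniform vectors $u_{j,k}\in\F_2^{t_j+1}$. Each of the $b_j$ nonzero vectors $w\in\F_2^{t_j+1}$ defines a hat for player $j$, with a $1$ in position $k$ exactly when $\langle u_{j,k},w\rangle=0$. For fixed $w$ this hat is uniform. Moreover, any $t_j$ positions all hold a $1$ for some $w$, since $t_j$ homogeneous linear equations have a nonzero solution.

Fix a strategy and the vectors $u_{j,k}$. We choose $w_n,w_{n-1},\dots,w_1$ in this order. Once $w_{j+1},\dots,w_n$ are fixed, player $j$ names at most $t_j$ positions in total as $w_1,\dots,w_{j-1}$ vary. Choose $w_j$ to put a $1$ in all of them. The team loses on the resulting tuple.

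Thus at least one of the $b_1\cdots b_n$ tuples $(w_1,\dots,w_n)$ always loses. Each fixed tuple gives independent uniform hats. Taking expectations proves the lemma with $p=1/(b_1\cdots b_n)$.
\end{proof}

Our reduction cannot afford all $2^K$ hats. We therefore show that polylogarithmically many random hats per player are enough. The induction needs a more general kind of game.

\begin{definition}
A \defn{game} $G$ on $n$ coordinates consists of a finite probability space $\Omega$, a nonempty family $\CA$ of subsets of $[n]$ closed under taking subsets, finite nonempty answer sets $(\Lambda_A)_{A\in\CA}$, and a cost $\Phi:\Omega^n\times\prod_A\Lambda_A\to[0,1]$. Its \defn{length} is $\sum_A\ln|\Lambda_A|$. Its value and its \defn{sampled value} are
\begin{align*}
\val(G)&=\min_{f_A:\,\Omega^A\to\Lambda_A}\ \E_{\omega\in\Omega^n}\ \Phi\big(\omega;(f_A(\omega_A))_A\big),\\
\val_R(G)&=\E\ \min_{g_A:\,[R]^A\to\Lambda_A}\ \frac1{R^n}\sum_{r\in[R]^n}\Phi\big((\omega_{j,r_j})_j;(g_A(r_A))_A\big),
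\end{align*}
where the $\omega_{j,i}$, for $j\in[n]$ and $i\in[R]$, are independent draws from $\Omega$.
\end{definition}

\begin{lemma}\label{lem:sub}
For every $n$ there is $c_n$ with the following property. If $G$ has $n$ coordinates and length at most $b$, where $b\ge2$, and if $0<\epsilon\le1/2$ and $R\ge(b/\epsilon)^{c_n}$, then $\val_R(G)\ge\val(G)-\epsilon$.
\end{lemma}

When each answer depends on one coordinate, this is the subsampling phenomenon for dense constraint problems and free games \citep{alon2003,aaronson2014}. Here the views overlap. We eliminate them one at a time, replacing each answer by a best response to a small sample. The proof is in Appendix~\ref{app:sub}.

One further difficulty remains. In our construction, different players' hats are built from shared random bits, and a team that exploits the sharing can avoid losing. We need to show that there is no other way to avoid it.

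\begin{definition}
Let $\xi$ be a finite array of independent fair bits. A \defn{column} consists of an owner $j\in[n]$ and a list of $R$ literals on $R$ distinct bits of $\xi$, where a literal is a bit or its negation. Its \defn{entries} are the values of these literals. Fix a set $\CC$ of columns. A \defn{plan} assigns to each $j\in[n]$ and each $r_{-j}\in[R]^{[n]\setminus\{j\}}$ a $t$-tuple of columns in $\CC$ owned by $j$. The plan is \defn{disjoint} if no bit occurs in two different columns that it uses. It \defn{loses at} $r\in[R]^n$ if, for every $j$, all columns assigned to $(j,r_{-j})$ have $r_j$th entry $1$.
\end{definition}

\begin{proposition}\label{prop:plans}
For all $n\ge2$ and $t\ge1$ there is $C=C(n,t)$ with the following property. If $|\CC|\le K$, where $K\ge3$, and if $R\ge C(\ln K)^C$, then with probability at least $5/6$ every disjoint plan loses somewhere.
\end{proposition}

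The plan may be chosen after seeing $\xi$, and there are too many plans for a direct union bound. Instead we use the fact that choosing a column conveys only about $\ln K$ nats, whereas the column has $R$ entries. The coupling of \citet{marton1986} then turns the chosen columns into a uniform table by changing few entries.

\begin{proof}
Let $\CE$ be the event that some disjoint plan never loses, and suppose that $\P(\CE)>1/6$. For each outcome in $\CE$, choose such a plan.

The \emph{weight} of a column owned by $j$ is the fraction of tuples $r_{-j}$ to which it is assigned. List the columns used by player $j$ in order of decreasing weight. Their weights sum to at most $t$, so the $k$th has weight at most $t/k$. For $k\in[K]$, let $Y_{j,k}\in\{0,1\}^R$ be the entries of the $k$th column, or $R$ fresh fair bits if the list has ended. Put $Y_k=(Y_{1,k},\dots,Y_{n,k})$.

There are at most $(K+1)^{nk}$ ways to specify which columns or fresh strings make up $Y_1,\dots,Y_k$. For each specification with disjoint columns, the $nkR$ entries are independent and fair. Hence, for every $y$,
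\[
\P\big((Y_1,\dots,Y_k)=y\mid\CE\big)\le6(K+1)^{nk}\,2^{-nkR}.
\]
From now on, condition on $\CE$. Let $D_k$ be the expected relative entropy of $Y_k$ given $Y_1,\dots,Y_{k-1}$, with respect to the uniform distribution. Put $\beta=\ln(6(K+1))$. By the chain rule, $D_1+\dots+D_k\le nk\beta$ for all $k$. Summation by parts gives
\begin{equation}\label{eq:entropy}
\sum_{k=1}^K\frac{D_k}{k}\le n\beta\sum_{k=1}^K\frac1k\le n\beta(1+\ln K).
\end{equation}

Next, construct a table $Y'$ by processing the bits of $Y_1,Y_2,\dots$ in order. Suppose the next bit equals $1$ with probability $q$, given the preceding bits of $Y$. Whenever it takes its more likely value, use fresh randomness to flip it with the probability that makes the result fair. The bit changes with probability $|q-1/2|$. Each bit of $Y'$ is fair given all preceding bits of $Y$ and $Y'$, so $Y'$ is exactly uniform. By the inequalities of Pinsker and Cauchy--Schwarz, the number $\Delta_k$ of changes in $Y_k$ satisfies
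\[
\E\Delta_k\le\sqrt{nRD_k/2}.
\]

View $Y'$ as giving each player $R$ independent uniform hats in $\{0,1\}^K$: the $i$th hat of player $j$ is $(Y'_{j,k}(i))_{k\in[K]}$. Let each player follow the plan, naming position $k$ in place of her $k$th column. The plan never loses on $Y$. So the team can lose at $r$ on $Y'$ only if some player $j$ names a column whose $r_j$th entry was changed. Her choice does not depend on $r_j$. The fraction of losing $r$ is therefore at most $\sum_k(t/k)\Delta_k/R$. By Cauchy--Schwarz and \eqref{eq:entropy}, its expectation is at most
\begin{equation}\label{eq:small}
t\sqrt{\frac n{2R}}\sum_{k=1}^K\frac{\sqrt{D_k}}k\le nt(1+\ln K)\sqrt{\frac{\beta}{2R}}.
\end{equation}

Finally, express the hat game as a game $G$. Take $\Omega=\{0,1\}^K$ with the uniform distribution, and let $\CA$ consist of the proper subsets of $[n]$. The answer set of $[n]\setminus\{j\}$ is $[K]^t$, the other answer sets are singletons, and the cost is the indicator of losing. The length is $nt\ln K$. We have shown that $\val_R(G)$ is at most \eqref{eq:small}, which is less than $p(n,t)/2$ if $C$ is large enough. But for large enough $C$, Lemmas~\ref{lem:hats} and~\ref{lem:sub} give $\val_R(G)\ge p(n,t)/2$. This is a contradiction.
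\end{proof}

\section{Finite Obstructions to Characterizing Proper Learnability}

We now state the main theorem, prove it, and derive its consequences.

\begin{definition}
A class is \defn{$M$-easy} if it has an ERM $A$ with $\err_A(m)\le1/(\min\{m,M\}+1)$ for every $m\ge1$. It is \defn{$M$-hard} if, for every proper learner with $M$ examples and $M$ coins, there is a realizable distribution on which the learner has error at least $1-1/M$ with probability one.
\end{definition}

Each property implies the same property for all smaller values of $M$.

\begin{theorem}[Hardness of proper learnability]\label{thm:main}
For every integer $M\ge4$ there is a randomized polynomial-time algorithm which maps a 3-CNF formula to the table of a class $\CH$ of DS dimension at most one, such that:
\begin{enumerate}
\item If the formula is satisfiable, then $\CH$ is $M$-easy with probability at least $2/3$.
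\item If the formula is unsatisfiable, then with probability at least $2/3$, the class $\CH$ is $M$-hard, as witnessed by distributions that are uniform on $M^2$ examples.
\end{enumerate}
\end{theorem}

\paragraph{The construction.} Fix the constants
\[
n=M^2,\qquad t=2^M(n-1)^Mn,\qquad C=C(n,t),
\]
where $C$ comes from Proposition~\ref{prop:plans}. Apply Theorem~\ref{thm:DS} to obtain a label cover instance whose value is either $1$ or at most $\delta=(\log N)^{-2nC}$. We may assume that $N$ exceeds any constant depending on $M$: smaller instances can be solved directly and replaced by a fixed large instance with the same answer. Asymptotic notation below refers to $N\to\infty$ with $M$ fixed.

A \defn{point} is a triple $z=(i,v,x)$. Here $i\in[n]$ is its \defn{index} and $x\in[N]$ is a free coordinate. The tuple $v=(v_j)_{j\ne i}$ holds one label cover vertex for each other index, with $v_j\in V_1$ if $i<j$ and $v_j\in V_2$ if $j<i$. The domain $\CX$ consists of all $nN^n$ points.

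A \defn{key} is a pair $\kappa=(z,a)$, where $z=(i,v,x)$ is a point and $a=(a_j)_{j\ne i}$ assigns a symbol of $\Sigma$ to each of its vertices. There are at most $|\CX|^2$ keys. For a point $z'=(j,v',x')$, define
\[
\gamma(\kappa,z')=\begin{cases}\pi_{v_j,v'_i}(a_j)& j\ne i,\\ \bot& j=i.\end{cases}
\]

The only randomness in the reduction is an independent random tournament on $\CX$ for each $\gamma\in\Gamma$. That is, for each unordered pair of distinct points and each $\gamma$, we use one independent fair bit to choose $\tau_\gamma(z,z')=1-\tau_\gamma(z',z)\in\{0,1\}$. The set of the key $\kappa=(z,a)$ is
\[
F_\kappa=\{z\}\cup\big\{z'\ne z:\ \tau_{\gamma(\kappa,z')}(z,z')=1\big\}.
\]
Let $\CF$ consist of all unions $F_{\kappa_1}\cup\dots\cup F_{\kappa_n}$, with repetitions allowed. The algorithm outputs $\CH=\CH(\CF)$. Since $|\CH|\le|\CX|^{2n}$, this takes polynomial time. Theorem~\ref{thm:main} now follows from the next two lemmas.

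\begin{lemma}[Completeness]
If the instance has value $1$, then $\CH$ is $M$-easy with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Fix an assignment $\lambda$ under which all pairs agree. For $z=(i,v,x)$, let $\kappa_z=(z,(\lambda(v_j))_{j\ne i})$ and $T_z=F_{\kappa_z}$. For distinct points we have $\gamma(\kappa_z,z')=\gamma(\kappa_{z'},z)$. Hence exactly one of $z'\in T_z$ and $z\in T_{z'}$ holds, and this relation is a uniformly random tournament.

Let $k=\lfloor\frac12\log_2|\CX|\rfloor$. As in \citet{erdos1963}, the probability that some set of $k$ points lies in no $T_z$ is at most $|\CX|^k(1-2^{-k})^{|\CX|-k}=o(1)$. Assume that every such set lies in some $T_z$.

We define the learner on a realizable sample of size $m$. If $m\ge(M+1)(1+\ln|\CH|)$, it outputs any consistent hypothesis, which gives expected error at most $1/(M+1)$. Otherwise $m\le3n(M+1)\ln|\CX|$. If some label differs from $\star$, the learner outputs the target, which that label identifies. If all labels are $\star$, it puts $m'=\min\{m,M\}$ and outputs $h_F$, where $F$ is built in three steps.
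\begin{enumerate}
\item Take the sets $T_z$ of the first $m'$ sample points.
\item Repeat $n-M-1$ times: add a set $T_z$ containing at least half of the distinct sample points not yet covered. Such a set exists by averaging over the tournament on those points.
\item Add one set $T_z$ containing all remaining sample points.
\end{enumerate}
The last step is possible because $2^{n-M-1}\ge6n(M+1)$ for $M\ge4$, so at most $\frac12\ln|\CX|\le k$ points remain. At most $n$ sets are used, and the learner is an ERM.

To bound its error, consider the first $m'$ training examples together with the test example. Call one of these examples \emph{exposed} if the other $m'$ all have label $\star$, and it either has a different label or lies in none of their sets $T_z$. The learner errs only if the test example is exposed. Two examples cannot both be exposed: both would have label $\star$, and neither point would lie in the set of the other. By exchangeability, the expected error is at most $1/(m'+1)$.
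\end{proof}

\begin{lemma}[Soundness]
If the instance has value at most $\delta$, then with probability at least $2/3$ the following holds. For every proper learner $A$ with $M$ examples and $M$ coins, there are distinct points $z_1,\dots,z_n$ such that $A$ misclassifies $(z_j,\star)$ for every $j$, every sample from $\{(z_i,\star):i\ne j\}$, and every outcome of its coins. In particular, $\CH$ is $M$-hard.
\end{lemma}
\begin{proof}
We first check the last sentence. Since $z\in F_{(z,a)}$, any $n$ points lie in a member of $\CF$. So the uniform distribution on $(z_1,\star),\dots,(z_n,\star)$ is realizable. Every sample omits at least $n-M$ of these examples, and the error is at least $1-M/n=1-1/M$.

\emph{Step 1: a random grid.} Put $K=|\CX|^2$, $R=\lceil C(\ln K)^C\rceil$ and $\ell=tR^{n-1}$. Then $R=O((\log N)^C)$, so $\ell^2\delta=o(1)$. For each $i<j$, independently draw $(v_{ij},v_{ji})\sim\mu$. Also draw independent uniform $x_{j,u}\in[N]$ for $j\in[n]$ and $u\in[R]$. These choices define a \emph{grid}, with points and blocks
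\[
z_{j,u}=\big(j,(v_{ji})_{i\ne j},x_{j,u}\big),\qquad B_j=\{z_{j,1},\dots,z_{j,R}\}.
\]

Suppose the grid points are distinct. For $j\in[n]$, $z\in\CX\setminus B_j$ and $\gamma\in\Gamma$, define the column $(j,z,\gamma)$, owned by $j$, to have entries
\[
1-\tau_\gamma(z,z_{j,u}),\qquad u\in[R].
\]
There are at most $K$ columns. Call a grid \emph{bad} for $\tau$ if its points are distinct and some disjoint plan on its columns never loses. By Proposition~\ref{prop:plans}, each fixed grid is bad with probability at most $1/6$ over $\tau$. By Markov's inequality, with probability at least $2/3$ over $\tau$, a random grid is bad with probability at most $1/2$. Fix such a $\tau$, and then fix any learner $A$.

\emph{Step 2: the learner's requests.} Fix a representation of each $F\in\CF$ by $n$ keys. Given $j$ and $r_{-j}$, run $A$ on all $(n-1)^M$ samples from $\{(z_{i,r_i},\star):i\ne j\}$, with all $2^M$ outcomes of its coins. Say that player $j$ \emph{requests} the resulting $t$ keys at $r_{-j}$. She requests at most $\ell$ keys over the whole grid, and her requests depend only on the grid points with index other than $j$.

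For $i\ne j$, let $L_{ij}\subseteq\Sigma$ consist of the symbols $a_j$ over all keys $(z,a)$ that player $j$ requests and in which $z$ has index $i$. We claim that a random grid has the following properties with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] The grid points are distinct.
\item[(b)] No player $j$ requests a key $(z,a)$ with $z\in B_j$.
\item[(c)] For all $i<j$, the sets $\pi_{v_{ij},v_{ji}}(L_{ij})$ and $\pi_{v_{ji},v_{ij}}(L_{ji})$ are disjoint.
\end{enumerate}
Property (a) fails with probability at most $nR^2/N$. The requests of player $j$ are independent of $x_{j,1},\dots,x_{j,R}$, so (b) fails with probability at most $n\ell R/N$.

For (c), fix $i<j$ and condition on all random choices except $(v_{ij},v_{ji})$. The choice $v_{ji}$ enters only the points of $B_j$, so $L_{ij}$ is now a function of $v_{ij}$ alone. Likewise, $L_{ji}$ is a function of $v_{ji}$ alone. We thus obtain a list of at most $\ell$ symbols for every vertex of $V_1\cup V_2$. Assign each vertex an independent uniform member of its list, or any symbol if its list is empty. A pair that violates (c) agrees under this assignment with probability at least $1/\ell^2$. Since the value is at most $\delta$, such pairs have $\mu$-measure at most $\ell^2\delta$. So (c) fails with probability at most $n^2\ell^2\delta=o(1)$, proving the claim.

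We may therefore fix a grid that satisfies (a)--(c) and is not bad.

\emph{Step 3: a disjoint plan.} Suppose player $j$ requests $\kappa=(z,a)$. The symbol $\gamma=\gamma(\kappa,z_{j,u})$ does not depend on $u$, and $z\notin B_j$ by (b). Replace the request by the column $(j,z,\gamma)$. Its $u$th entry is $1$ exactly when $z_{j,u}\notin F_\kappa$. This defines a plan.

Suppose two columns $(j,z,\gamma)$ and $(i,z',\gamma')$ of the plan share a bit. Then $\gamma=\gamma'$ and $\{z,z_{j,u}\}=\{z',z_{i,u'}\}$ for some $u,u'$. If $i=j$, then $z,z'\notin B_j$ forces $z=z'$, and the columns are the same. If $i\ne j$, then $z_{j,u}\ne z_{i,u'}$, so $z\in B_i$ and $z'\in B_j$. But then
\[
\gamma\in\pi_{v_{ij},v_{ji}}(L_{ij})\qquad\text{and}\qquad\gamma'\in\pi_{v_{ji},v_{ij}}(L_{ji}),
\]
contradicting (c). The plan is therefore disjoint.

As the grid is not bad, the plan loses at some $r\in[R]^n$. Put $z_j=z_{j,r_j}$. Then $z_j\notin F_\kappa$ for every key $\kappa$ that player $j$ requests at $r_{-j}$. So every hypothesis that $A$ outputs on a sample from the other points misclassifies $(z_j,\star)$.
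\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We now return to the two opening questions.

\begin{corollary}[No dimension]\label{cor:dimension}
Unless the polynomial hierarchy collapses, no certifiable dimension characterizes proper learnability, and none characterizes ERM learnability. This holds even for classes of DS dimension at most one.
\end{corollary}
\begin{proof}
All classes in this proof have DS dimension at most one. Suppose a certifiable dimension characterizes one of the two notions. If $\CH_k$ is $k$-easy for each $k$, then $(\CH_k)$ is learnable in both senses. Indeed, for accuracy $\epsilon$, the classes with $k\ge1/\epsilon$ need only $\lceil1/\epsilon\rceil$ examples, and the finitely many others are covered by the bound for finite classes. If $\CH_k$ is $k$-hard for each $k$, then $(\CH_k)$ is learnable in neither sense.

For each $s$ there is $d_s$ such that every $d_s$-easy class has $\dim_s\le d_s$. Otherwise we could choose $k$-easy classes $\CH_k$ with $\dim_s(\CH_k)>k$, giving a learnable sequence of unbounded dimension.

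Next, there is $k$ such that every $k$-hard class has $\dim_s>d_s$ for some $s\le k$. Otherwise we could choose $k$-hard classes $\CH_k$ with $\dim_s(\CH_k)\le d_s$ for all $s\le k$. Every $\dim_s$ would then be bounded on a sequence that is not learnable.

Let $M=\max\{4,k,d_1,\dots,d_k\}$. The condition that $\dim_s(\CH)>d_s$ for some $s\le k$ is in NP. It holds for $M$-hard classes and fails for $M$-easy classes. By Theorem~\ref{thm:main}, unsatisfiability has a bounded-error randomized reduction to a language in NP. Thus $\mathrm{coNP}\subseteq\mathrm{AM}$, which implies that the polynomial hierarchy collapses \citep{boppana1987}.
\end{proof}

A \defn{proper rule} is a deterministic algorithm that maps the table of a class and a sample to a member of the class. Call it \defn{tractable} if, for each fixed sample size, it runs in time polynomial in the size of the table. Call it \defn{universal} if it uniformly learns every properly learnable sequence.

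\begin{corollary}[No universal rule]\label{cor:rule}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no proper rule is both tractable and universal.
\end{corollary}
\begin{proof}
For a universal rule, there is $k$ such that its expected error with $k$ examples is at most $1/2$ on every $k$-easy class. Otherwise, choosing a counterexample for each $k$ would give a learnable sequence that it does not learn uniformly.

Apply Theorem~\ref{thm:main} with $M=\max\{4,k\}$. For each realizable set of $M^2$ examples, compute the expected error of the rule with $k$ examples under the uniform distribution on that set. If the rule is tractable, this takes polynomial time. In the easy case all these errors are at most $1/2$. In the hard case one of them is at least $3/4$. This decides satisfiability with bounded error.
\end{proof}

\begin{remark}\label{rem:random}
Some limit on randomization is necessary. For unrestricted randomized proper learners, the optimal worst-case leave-one-out error on $q$ examples is the value of a linear program, whose size is polynomial in the table for fixed $q$. This value bounds the optimal expected error with $q-1$ examples \citep{haussler1994}. Conversely, a learner with expected error $\epsilon$ from $m$ examples gives leave-one-out error at most $\epsilon+m/q$, by resampling from the training set. So for such learners, a large enough gap in sample complexity can be decided in polynomial time.
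\end{remark}

\paragraph{Unlabeled data.} A learner that knows the marginal exactly learns every class $\CH(\CF)$ properly and deterministically, with expected error at most $2/(m+1)$. It predicts $\star$ until the target is revealed, and rounds this predictor to a nearest hypothesis, as in \citet{asilis2025}. No bounded number of unlabeled examples can replace this knowledge, since they can be counted among the $M$ examples of Theorem~\ref{thm:main}.

\paragraph{Agnostic learning.} A proper learner for the realizable case gives an agnostic one: run it on every subsequence of one sample and select the best output on a second sample \citep{hopkins2022,hanneke2025}. This reduction is deterministic, and its sample complexity depends only on that of the original learner. So the same sequences are properly learnable in both models, and the statement about proper learnability in Corollary~\ref{cor:dimension} holds agnostically too. Since agnostic proper classification is a special case of Vapnik's general setting of learning, this gives a finite counterpart to the theorem of \citet{bendavid2019} that no dimension characterizes learnability in that setting.

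\section{Conclusion}

The obstacles to characterizing deterministic proper learning are not confined to set theory. Even for explicit finite classes of DS dimension at most one, it is NP-hard to distinguish a class with an excellent ERM from a class on which every deterministic proper learner needs more than any prescribed number of examples. Under standard complexity assumptions, this excludes both a certifiable dimension and a tractable universal rule.

Several questions remain. Our reduction is randomized, and a deterministic one would weaken the assumption in Corollary~\ref{cor:dimension} to $\mathrm{NP}\ne\mathrm{coNP}$. The constant in Lemma~\ref{lem:hats} is very small, so we do not know how quickly the number of examples or coins may grow with the class before the hardness disappears. It would also be interesting to know whether learnability by structural risk minimization is equally hard to recognize.

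\appendix

\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

We use a standard maximal inequality: if at most $e^b$ centered random variables are subgaussian with variance proxy $\sigma^2$, then their expected maximum is at most $\sigma\sqrt{2b}$.

\begin{proof}
We induct on $|\CA|$, allowing the exponent to depend on $n$ and $|\CA|$. This suffices because $|\CA|\le2^n$.

Suppose first that $\CA=\{\varnothing\}$, so a strategy is a single answer. For each answer, the sampled cost is an unbiased estimate of the true cost. It is a function of $nR$ independent variables, each of which can change it by at most $1/R$. By the bounded differences inequality, it is subgaussian with variance proxy $n/(4R)$. Hence $\val_R(G)\ge\val(G)-\sqrt{nb/(2R)}$, which proves this case.

Otherwise, choose an inclusion-maximal $A\in\CA$. It is nonempty, and $\CA'=\CA\setminus\{A\}$ is closed under taking subsets. Put $s=\lceil5b/\epsilon^2\rceil$.

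\emph{A game without the view $A$.} For $y=(y^1,\dots,y^s)\in(\Omega^{[n]\setminus A})^s$, define a game $G_y$ on $\CA'$ as follows. Each view $B\in\CA'$ supplies an answer $a_B\in\Lambda_B$, as before. In addition, for each $B\in\CA'$ and $k\in[s]$, the view $B\cap A\in\CA'$ supplies an auxiliary answer $a_B^k\in\Lambda_B$. Let $\hat a$ be the first minimizer, in a fixed ordering of $\Lambda_A$, of
\begin{equation}\label{eq:response}
a\longmapsto\frac1s\sum_{k=1}^s\Phi\big((\omega_A,y^k);\,a,(a_B^k)_{B\in\CA'}\big).
\end{equation}
The cost in $G_y$ is $\Phi(\omega;\hat a,(a_B)_{B\in\CA'})$. The length of $G_y$ is at most $(s+1)b$. Under any strategy for $G_y$, the answer $\hat a$ is a function of $\omega_A$ alone, so we obtain a strategy for $G$ of the same cost. Therefore
\begin{equation}\label{eq:value}
\val(G_y)\ge\val(G)\qquad\text{for every }y.
\end{equation}

\emph{Transferring a sampled strategy.} Fix a sample $(\omega_{j,i})$ and an optimal strategy $(g_B)_{B\in\CA}$ for it. Draw $\rho^1,\dots,\rho^s$ independently and uniformly from $[R]^{[n]\setminus A}$, and put $y^k=(\omega_{j,\rho^k_j})_{j\notin A}$. Play $G_y$ on the same sample with
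\[
a_B=g_B(r_B),\qquad a_B^k=g_B\big(r_{B\cap A},\rho^k_{B\setminus A}\big).
\]
This is allowed because $a_B^k$ depends on $r$ only through $r_{B\cap A}$.

Fix $r_A$. Let $\phi(a)$ be the cost in $G$, averaged over the other coordinates of $r$, when view $A$ answers $a$ and the other views follow $g$. The function $\hat\phi$ in \eqref{eq:response} is an average of $s$ independent unbiased estimates of $\phi$, each with values in $[0,1]$. With $a^*=g_A(r_A)$, we have $\hat\phi(\hat a)\le\hat\phi(a^*)$, and so
\[
\E_\rho\big[\phi(\hat a)-\phi(a^*)\big]\le\E_\rho\max_a\big(\phi(a)-\hat\phi(a)\big)+\E_\rho\big[\hat\phi(a^*)-\phi(a^*)\big]\le\sqrt{\frac b{2s}}\le\frac\epsilon3.
\]
Averaging over $r_A$ and over the sample, this strategy for $G_y$ has expected sampled cost at most $\val_R(G)+\epsilon/3$.

\emph{Restoring independence.} In each coordinate, delete $s$ indices from $[R]$, including all indices used there by $\rho^1,\dots,\rho^s$. Choose the deleted sets as a function of $\rho$ alone. Restricting the strategy to the remaining indices changes its average cost by at most $ns/R$. Conditional on $\rho$ and $y$, the remaining sample consists of $R-s$ independent draws per coordinate. Hence
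\[
\E_y\val_{R-s}(G_y)\le\val_R(G)+\frac\epsilon3+\frac{ns}R.
\]

Let $c'$ be the exponent for $\CA'$. If $R-s\ge(3(s+1)b/\epsilon)^{c'}$, then the induction hypothesis and \eqref{eq:value} show that the left side is at least $\val(G)-\epsilon/3$. If also $R\ge3ns/\epsilon$, we conclude that $\val_R(G)\ge\val(G)-\epsilon$. Since $b/\epsilon\ge4$, both conditions follow from $R\ge(b/\epsilon)^c$ for some $c$ depending only on $n$ and $c'$.
\end{proof}

\end{document}
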